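\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sq}{^{\otimes 2}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mass}{mass}

\begin{document}

\title{\Large Beyond Bisubmodular Maximization: Polytopes with Sparse Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
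Unconstrained maximization of a submodular or bisubmodular function amounts to finding a point of largest $\ell_1$-norm in a polytope each of whose edges changes at most two coordinates. We study the same problem for polytopes in $\R^n$ whose edges change at most $d$ coordinates, given an oracle that evaluates the support function exactly at real vectors.

We show that the best approximation ratio achievable for all $n$ with polynomially many queries is $(2/\pi+o(1))/\sqrt d$ as $d\to\infty$. A randomized algorithm attains this ratio with $n+1$ non-adaptive queries, and attains at least $1/(4\sqrt d)$ for every $d\ge2$. For every $\epsilon>0$ and every sufficiently large fixed $d$, the ratio $(2/\pi+\epsilon)/\sqrt d$ requires $2^{\Omega(n)}$ queries. If the polytope is symmetric about the origin, a uniformly random sign vector has ratio at least $\frac2\pi\arcsin(1/\sqrt d)$, which for $d=2$ is the familiar $1/2$.

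The lower bound rests on a characterization, for $d\ge3$, of the smooth limits of convex piecewise affine functions whose hyperplanes involve at most $d$ variables each. The same tool shows that, under a cardinality constraint, no constant ratio is achievable with polynomially many queries already for $d=4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{support function} of a nonempty polytope $P\subseteq\R^n$ is
\[
h_P(x)=\max_{v\in P}\,v\cdot x .
\]
Its maximum over the cube $Q=[-1,1]^n$ is attained at a sign vector and equals the largest $\ell_1$-norm of a point of $P$:
\begin{equation}\label{eq:problem}
\OPT(P)=\max_{x\in Q}h_P(x)=\max_{x\in\{-1,1\}^n}h_P(x)=\max_{v\in P}\|v\|_1 .
\end{equation}

Two basic problems of combinatorial optimization have this form. If $g$ is a submodular function on $U=\{1,\dots,n\}$ with $g(\emptyset)=0$ and $P$ is its base polytope, then for disjoint $S,T\subseteq U$,
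\[
h_P(\mathbf 1_S-\mathbf 1_T)=g(S)+g(U\setminus T)-g(U).
\]
Solving \eqref{eq:problem} therefore maximizes $g$. More generally, every bisubmodular function $f$ with $f(\emptyset,\emptyset)=0$ can be written as $f(S,T)=h_P(\mathbf 1_S-\mathbf 1_T)$, where the edges of $P$ are parallel to vectors $e_i$ or $e_i\pm e_j$. In both cases $h_P$ is the Lov\'asz extension, and it can be evaluated with $n$ calls to the set function~\cite{Fuj05}.

Lov\'asz~\cite{Lov83} asked for generalizations of submodularity that retain its good algorithmic properties. For minimization, the relevant property is the convexity of the extension. Convexity cannot account for approximate \emph{maximization}, because every support function is convex and \eqref{eq:problem} has no constant-factor approximation for general convex bodies. We show that the sparsity of the edges does account for it, and we determine how the approximability depends on this sparsity.

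Call a vector \emph{$d$-sparse} if it has at most $d$ non-zero coordinates. Call a polytope \emph{$d$-sparse} if each of its edges is parallel to a $d$-sparse vector. The non-zero entries are arbitrary real numbers, and the edge directions are not given to the algorithm. Thus bisubmodular polytopes are $2$-sparse, and all polytopes in $\R^n$ are $n$-sparse.

\subsection{Related work}

For non-negative submodular functions, Feige, Mirrokni, and Vondr\'ak~\cite{FMV11} showed that a random set has ratio $1/4$, and ratio $1/2$ if the function is symmetric. They also showed that any larger constant than $1/2$ needs exponentially many value queries. Buchbinder et al.~\cite{BFNS15} attained $1/2$ in general. Ward and \v{Z}ivn\'y~\cite{WZ16}, whose paper is our starting point, extended the ratios $1/4$ and $1/2$ to non-negative bisubmodular functions, and showed that the passage from $g$ to $h_P$ above preserves approximation ratios. The ratio $1/2$ was obtained independently by Iwata, Tanigawa, and Yoshida; see~\cite{ITY16}.

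These papers go beyond bisubmodularity by increasing the number of labels, which gives $k$-submodular functions. The threshold there is now known to be $k/(2k-1)$ for monotone functions~\cite{ITY16,Chen26}, and for all non-negative ones when $k\ge5$~\cite{Agg26}. We keep two labels and relax submodularity in every orthant instead. Fujishige et al.~\cite{FMTK04} proved that $P$ is $2$-sparse, or \emph{polybasic}, exactly when $h_P$ is submodular in every orthant. By convexity and the characterization of Ando, Fujishige, and Naitoh~\cite{AFN96}, the restriction of such an $h_P$ to $\{-1,0,1\}^n$ is bisubmodular. For $d\ge3$ marginal values need not diminish, so the greedy analyses do not apply.

Brieden et al.~\cite{BGKKLS01} studied norm maximization over general convex bodies in the oracle model. Khot and Naor~\cite{KN08} showed that the optimal randomized polynomial-time ratio for the $\ell_1$-diameter is $\Theta(\sqrt{\log n/n})$. Onn and Rothblum~\cite{OR04} used an explicit list of edge directions to maximize convex functions of a fixed number of linear forms. We know of no earlier guarantee for \eqref{eq:problem} on $3$-sparse polytopes that is independent of $n$.

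Several of our tools have precedents. The analysis of our algorithms is a Gaussian interpolation in the tradition of Slepian~\cite{Sle62}. The matrix inequality that drives it is analogous to spectral independence in the theory of sampling; see~\cite{AASV21}. Factor width was introduced by Boman et al.~\cite{BCPT05}, and we bound it by a form of Maurey's sampling argument~\cite{Pis81}. Our lower bounds hide a random solution, as in~\cite{FMV11,Von13}.

\subsection{Contributions}

Our main result, given by Theorems~\ref{thm:vertex} and~\ref{thm:hard}, is that the optimal dimension-independent ratio for \eqref{eq:problem} on $d$-sparse polytopes, among randomized algorithms making polynomially many queries to $h_P$, is
\[
\Big(\frac2\pi+o(1)\Big)\frac1{\sqrt d}\qquad\text{as }d\to\infty .
\]

In Section~\ref{sec:char}, we show for $d\ge3$ that a $C^2$ function on a cube is a uniform limit of convex piecewise affine functions with $d$-sparse normals if and only if its Hessian has factor width at most $d$. This lets us construct sparse polytopes by computing second derivatives.

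In Section~\ref{sec:naive}, we prove that a uniformly random sign vector has ratio at least
\[
\alpha_d=\frac2\pi\arcsin\frac1{\sqrt d}
\]
when $P=-P$, and at least $\alpha_d/2$ when $0\in P$. For $d=2$ these are the ratios $1/2$ and $1/4$ above.

In Section~\ref{sec:vertex}, we give an algorithm for arbitrary $d$-sparse polytopes, $d\ge2$. It makes $n+1$ non-adaptive queries and has ratio $(1-O(\log d/\sqrt d))\,\alpha_d$. Its ratio is always at least $1/(4\sqrt d)$. For $d=2$ our guarantee is weaker than that of the randomized greedy algorithm.

In Section~\ref{sec:hard}, we show that for every $\epsilon>0$ and all sufficiently large fixed $d$, the ratio $(2/\pi+\epsilon)/\sqrt d$ needs exponentially many queries, even when $P=-P$.

Finally, in Section~\ref{sec:constraints}, we show that the absence of constraints is essential. With a cardinality constraint, or with an unbounded number of labels per element, $4$-sparse polytopes admit no constant ratio with polynomially many queries.

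\section{Preliminaries}\label{sec:prelim}

We write $e_i$ for the unit vectors and $a\sq$ for the matrix $aa^{\mathsf T}$, and we put $\sign(0)=1$. Scalar functions act on vectors coordinatewise. Throughout, $\gamma$ is a standard normal variable with distribution function $\Phi$, and $z$ is an independent standard normal vector in $\R^n$. A polytope is \emph{symmetric} if $P=-P$.

An algorithm is given $n$, $d$, and an oracle returning $h_P(x)$ for any $x\in\R^n$. It may compute with real numbers and sample real random variables. It has \emph{ratio} $\alpha$ if its output $x\in Q$ satisfies $\E\,h_P(x)\ge\alpha\,\OPT(P)$.

\begin{example}
Several standard operations produce sparse polytopes. A Minkowski sum of $d$-sparse polytopes is $d$-sparse, since each of its edges is parallel to an edge of a summand. The image of a $d$-sparse polytope under a matrix with at most $c$ non-zero entries per column is $cd$-sparse, since each of its edges is parallel to the image of an edge. For instance, the degree sequences of the spanning trees of a graph have a $4$-sparse convex hull.

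The intersection of a $d$-sparse polytope $P$ with $m$ arbitrary halfspaces is $(m+1)d$-sparse. Indeed, each of its edges lies in a face of $P$ of dimension at most $m+1$, and the direction space of that face is spanned by at most $m+1$ edges of $P$. Thus a polymatroid with $m$ budget constraints is $(2m+2)$-sparse.
\end{example}

A continuous function $g$ on $\R^n$, or on a cube, is \emph{piecewise affine} if it is affine on each cell of a finite arrangement of hyperplanes. It is \emph{$d$-sparse} if these hyperplanes can be chosen with $d$-sparse normals. A \emph{wall} is a common facet of two cells. When we cross a wall $W$ in the direction of its normal $a_W$, the gradient changes by $J_Wa_W$ for a scalar $J_W$, called the \emph{jump}. The function $g$ is convex if and only if all its jumps are non-negative. In the sense of distributions,
\begin{equation}\label{eq:walls}
\nabla^2g=\sum_W a_W\sq\,\mu_W,\qquad \mu_W=\frac{J_W}{\|a_W\|_2}\cdot(\text{surface measure on }W).
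\end{equation}

\begin{lemma}\label{lem:edges}
A polytope $P$ is $d$-sparse if and only if $h_P$ is $d$-sparse.
\end{lemma}
\begin{proof}
If $x$ is orthogonal to no edge, then $v\cdot x$ has a unique maximizer $v\in P$, which is locally constant in $x$. So $h_P$ is linear on the cells cut out by the hyperplanes through $0$ orthogonal to the edges. Conversely, $h_P$ is not differentiable anywhere on the normal cone of an edge. This cone has dimension $n-1$ and is orthogonal to the edge, so its span belongs to every arrangement for $h_P$.
\end{proof}

\begin{definition}[\cite{BCPT05}]
A matrix has \emph{factor width at most $d$} if it is a sum of matrices $a\sq$ with $a$ $d$-sparse. We denote the set of these matrices by $\W_d$.
\end{definition}

The convex cone $\W_d$ is closed, being generated by a compact set of matrices of trace one. Every symmetric diagonally dominant matrix with non-negative diagonal lies in $\W_2$. Applying the Cauchy--Schwarz inequality to each $a\sq$ gives
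\begin{equation}\label{eq:spectral}
b^{\mathsf T}Hb\le d\sum_iH_{ii}b_i^2\qquad\text{for all }H\in\W_d,\ b\in\R^n.
\end{equation}
A \emph{mollification} of $g$ is its convolution with a smooth probability density supported near $0$. By \eqref{eq:walls}, a mollification of a convex $d$-sparse function has its Hessian in $\W_d$.

The next lemma is our means of certifying small factor width for a dense matrix.

\begin{lemma}\label{lem:sample}
Let $Z_1,\dots,Z_L$ be random $1$-sparse vectors, each taking finitely many values. Let $\omega_\ell>0$ and $\lambda_\ell\in\R$. If $d\ge2$ and $d\ge\sum_\ell\lceil\lambda_\ell^2/\omega_\ell\rceil$, then
\[
\sum_\ell\omega_\ell\Cov(Z_\ell)+\Big(\sum_\ell\lambda_\ell\,\E Z_\ell\Big)\sq\in\W_d .
\]
\end{lemma}
\begin{proof}
If $Z'_\ell$ is an independent copy of $Z_\ell$, then $\Cov(Z_\ell)=\frac12\E(Z_\ell-Z_\ell')\sq\in\W_2$. So we may discard the indices with $\lambda_\ell=0$. Independently for each $\ell$, let $\bar Z_\ell$ be the average of $N_\ell=\lceil\lambda_\ell^2/\omega_\ell\rceil$ independent copies of $Z_\ell$. The vector $a=\sum_\ell\lambda_\ell\bar Z_\ell$ is always $d$-sparse, and
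\[
\E\,a\sq=\sum_\ell\frac{\lambda_\ell^2}{N_\ell}\Cov(Z_\ell)+\Big(\sum_\ell\lambda_\ell\,\E Z_\ell\Big)\sq .
\]
The lemma follows because $\lambda_\ell^2/N_\ell\le\omega_\ell$.
\end{proof}

\section{Characterization of the Limits of Sparse Functions}\label{sec:char}

\begin{theorem}\label{thm:char}
Let $n\ge d\ge3$. A $C^2$ function $f:\R^n\to\R$ is a uniform limit on $2Q$ of convex $d$-sparse piecewise affine functions if and only if $\nabla^2f(x)\in\W_d$ for all $x\in2Q$.

Moreover, given finitely many such functions and $\delta>0$, we can choose approximations $\tilde f$ with $|\tilde f-f|\le\delta$ on $2Q$ so that $\tilde f_1(x)=\tilde f_2(x)$ whenever $x\in2Q$ and $f_1=f_2$ on $x+\delta Q$.
\end{theorem}

Interpolating $f$ on a standard triangulation gives a $2$-sparse approximation, but its jumps may be negative. We shall add small bumps that trade these negative jumps for positive jumps in other directions.

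Fix one primitive integer vector on each rational line through $0$, and call these vectors \emph{directions}. We work in the real vector space with one basis element $[a]$ for each direction $a$, and we set $[ta]=t^2[a]$ for rational $t$. The rule $[a]\mapsto a\sq$ defines a linear map to the symmetric matrices. Let $\B$ consist of the directions $e_i$ and $e_i-e_j$ with $i<j$. The matrices $a\sq$ with $a\in\B$ form a basis of the symmetric matrices. So every symmetric $H$ is the image of a unique combination $\beta(H)$ of the elements $[a]$, $a\in\B$.

A \emph{bump} is a compactly supported piecewise affine function whose hyperplanes are rational and have $d$-sparse normals. Its \emph{mass} is
\[
\mass(g)=\sum_W\mu_W(\R^n)\,[a_W].
\]
The mass is linear in $g$. By \eqref{eq:walls}, it maps to the matrix $\int\nabla^2g=0$.

\begin{lemma}\label{lem:bump}
Let $n\ge d\ge3$ and let $a$ be a $d$-sparse direction. There is a sequence of bumps, all with normals in one finite set, whose masses converge to $[a]-\beta(a\sq)$.
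\end{lemma}
\begin{proof}
Let $V$ be the set of limits of masses along all sequences of bumps that use finitely many normals in total. This is a linear space, and its elements map to the zero matrix. It suffices to show that $[a]$ is congruent modulo $V$ to some combination of the $[b]$, $b\in\B$, because that combination must then be $\beta(a\sq)$.

We claim that if $u,v$ are rational and $(d-1)$-sparse, and $u\pm v$ are $d$-sparse, then
\begin{equation}\label{eq:para}
[u+v]+[u-v]\equiv2[u]+2[v]\pmod V .
\end{equation}
For linearly dependent $u,v$ this is an identity. Otherwise, for a large integer $R$, let
\[
g_R(x)=\max\big\{0,\ \min\{1-|u\cdot x|,\ 1-|v\cdot x|,\ R-\|x\|_\infty\}\big\}.
\]
The normals of $g_R$ are differences of the vectors $0,\pm u,\pm v,\pm e_i$, so they are $d$-sparse and independent of $R$. The number of hyperplanes and the sizes of the jumps are bounded independently of $R$.

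On $(R-1)Q$ we have $g_R(x)=p(u\cdot x,v\cdot x)$, where $p(s,t)=\max\{0,1-\max\{|s|,|t|\}\}$. The planar pyramid $p$ has jump $1$ on the four sides of its base and jump $-1$ on the two diagonals. Its mass is thus $4[e_1]+4[e_2]-2[e_1+e_2]-2[e_1-e_2]$. The image of Lebesgue measure on $(R-1)Q$ under $x\mapsto(u\cdot x,v\cdot x)$ has density $(c+o(1))R^{n-2}$ uniformly on $[-1,1]^2$, for some $c>0$. The rest of the support of $g_R$ lies within bounded distance of the relative boundary of $RQ\cap\{u,v\}^\perp$. It is covered by $O(R^{n-3})$ unit balls, and so contributes $O(R^{n-3})$ to the mass. Hence
\[
\mass\big(g_R/(cR^{n-2})\big)\longrightarrow4[u]+4[v]-2[u+v]-2[u-v],
\]
which proves \eqref{eq:para}.

We now use induction on the size $s$ of the support of $a$. Since $d\ge3$, the law \eqref{eq:para} holds for all rational $u,v$ supported on a fixed pair $\{i,j\}$. By the usual polarization argument, a map on $\mathbb Q^2$ satisfying the parallelogram law is a quadratic form. Its values are therefore combinations of its values at $e_i$, $e_j$, and $e_i-e_j$. This settles $s\le2$. If $3\le s\le d$ and, say, $a_1a_2\ne0$, take
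\[
u=(a_1,0,a_3/2,\dots,a_n/2),\qquad v=(0,a_2,a_3/2,\dots,a_n/2).
\]
Then $u+v=a$, while $u$, $v$, and $u-v$ all have smaller support. So \eqref{eq:para} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that $f$ is such a limit. The Hessians of the mollified approximations lie in $\W_d$, and away from the boundary of $2Q$ they converge to the Hessian of the mollification of $f$. Shrinking the mollifier proves necessity, since $\W_d$ is closed.

We prove sufficiency in three steps, making the same choices for all the given functions.

\emph{Step 1: decomposing the Hessian.} Add to every $f$ the same small positive multiple of $\sum_{a\in\B}(a\cdot x)^2$, changing it by at most $\delta/4$ on $2Q$. On a compact neighborhood of $2Q$, the Hessians now range over a compact subset of the interior of $\W_d$. The cone generated by all $a\sq$ with $a$ a $d$-sparse direction is dense in $\W_d$, and so contains that interior. Covering the compact subset by finitely many simplices, we see that it lies in the cone generated by a finite set $\A_0$ of $d$-sparse directions. Triangulating this cone gives
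\begin{equation}\label{eq:decomp}
\nabla^2f(x)=\sum_{a\in\A_0}c_a(x)\,a\sq ,
\end{equation}
where $c_a(x)\ge0$ is a fixed continuous function of the matrix $\nabla^2f(x)$.

Let $\A$ be a finite set of $d$-sparse directions containing $\A_0$, $\B$, and the normals needed by Lemma~\ref{lem:bump} for each $a\in\A_0$. Choose $\eta>0$ such that $\eta\sum_{b\in\A}((b\cdot x)^2+1)\le\delta/4$ on $2Q$. Then choose bumps $G_a$, for $a\in\A_0$, whose masses are so close to $[a]-\beta(a\sq)$ that every coefficient of
\begin{equation}\label{eq:target}
\beta(\nabla^2f(x))+\sum_{a\in\A_0}c_a(x)\mass(G_a)
\end{equation}
is at least $-\eta/2$ on $2Q$. This is possible because, with the limiting masses, \eqref{eq:decomp} turns \eqref{eq:target} into $\sum_ac_a(x)[a]$.

\emph{Step 2: averaging translates of bumps.} Writing $x_0=0$, let $G_0$ be the multiple of
\[
\max\Big\{0,\ 1-\max_{0\le i,j\le n}(x_i-x_j)\Big\}
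\]
that has integral one. It is a bump with normals in $\B$. For a small rational $\lambda>0$, put
\[
c_0=f,\qquad g_0(x)=\lambda^{-n}G_0(x/\lambda),\qquad g_a(x)=\lambda^{2-n}G_a(x/\lambda).
\]
Let $j$ range over $\{0\}\cup\A_0$. For $b\in\A$, let $\mu_{j,b}$ be the sum of the measures $\mu_W$ over the walls of $g_j$ with normal $b$, and let $D_b=\sum_jc_j*\mu_{j,b}$.

By \eqref{eq:walls}, the term $j=0$ contributes exactly $\beta((\nabla^2f)*g_0)$ to $\sum_bD_b[b]$. For $a\in\A_0$, the total mass and total variation of $\mu_{a,b}$ do not depend on $\lambda$, while its support shrinks to $0$. Hence $\sum_bD_b(x)[b]$ converges to \eqref{eq:target} uniformly on $2Q$ as $\lambda\to0$. Also $\sum_jc_j*g_j\to f$ uniformly, because $\int|g_a|=O(\lambda^2)$. Fix $\lambda$ so that, on $2Q$,
\[
D_b\ge-\eta\quad\text{for all }b\in\A,\qquad\Big|\sum_jc_j*g_j-f\Big|\le\delta/4 .
\]
We also require all $g_j$ to be supported in $\delta Q$, and the convolutions to use only points at which \eqref{eq:decomp} holds.

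\emph{Step 3: discretizing the average.} Let $N$ be a large integer such that each hyperplane of each $g_j$ has the form $b\cdot x=t$ with $b\in\A$ and $t\in\Z/N$. Define
\[
f_N(x)=N^{-n}\sum_j\sum_{y\in\Z^n/N}c_j(y)\,g_j(x-y).
\]
On $2Q$ this function is piecewise affine with respect to the hyperplanes of that same form, and it converges uniformly to $\sum_jc_j*g_j$ as $N\to\infty$.

Let $x\in2Q$ lie on exactly one of these hyperplanes, with normal $b$. The jump of $f_N$ at $x$ is
\[
N^{-n}\sum_j\ \sum_{\substack{W\text{ wall of }g_j\\ a_W=b,\ J_W\ne0}}J_W\sum_{y\in(x-W)\cap\Z^n/N}c_j(y).
\]
Since $b$ is primitive, the points of $\Z^n/N$ in the hyperplane containing $x-W$ form a translate of a lattice of covolume $\|b\|_2N^{1-n}$. Each inner sum is thus a Riemann sum of a uniformly continuous function over a translate of a fixed bounded polytope. It follows that the jump is $(D_b(x)+o(1))/N$, uniformly in $x$. For large $N$ it is at least $-2\eta/N$.

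Let $\ell_N$ be the piecewise linear interpolant of $t^2/2$ at the points of $\Z/N$. Its slope increases by $1/N$ at each of them. Therefore
\[
\tilde f(x)=f_N(x)+2\eta\sum_{b\in\A}\ell_N(b\cdot x)
\]
has only non-negative jumps on $2Q$. It is convex, $d$-sparse, and within $\delta$ of the original $f$ when $N$ is large. Its value at $x$ depends only on the restriction of $f$ to $x+\delta Q$.
\end{proof}

To obtain polytopes we need homogeneous functions, which costs one more coordinate per normal. Call a $C^2$ function $f:\R^n\to\R$ \emph{$d$-admissible} if it is even, its Hessian lies in $\W_d$ on $2Q$, and $f(x)-x\cdot\nabla f(x)\ge0$ on $Q$.

\begin{corollary}\label{cor:polytope}
Let $n\ge d\ge3$ and $\delta>0$. Given finitely many $d$-admissible functions $f$, there are symmetric $(d+1)$-sparse polytopes whose support functions $h_f$ satisfy the following whenever $\|x\|_\infty=1$. First, $|h_f(x)-f(x)|\le\delta$. Second, $h_{f_1}(x)=h_{f_2}(x)$ if $f_1=f_2$ on $x+\delta Q$.
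\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:char} with an accuracy $\delta'\le\delta/2$. By convexity, the subgradients of $\tilde f$ on $Q$ converge uniformly to $\nabla f$ as $\delta'\to0$. For small $\delta'$, every affine piece $v_j\cdot x+t_j$ of $\tilde f+\delta/2$ on $Q$ therefore has $t_j\ge0$. The function
\[
h(x)=\max_j\big(v_j\cdot x+t_j\|x\|_\infty\big)
\]
is then a maximum of finitely many linear functions, so it is the support function of a polytope. For $x\neq0$ it equals $\|x\|_\infty(\tilde f(x/\|x\|_\infty)+\delta/2)$. Hence it is linear on the cells cut out by the hyperplanes $x_i=\pm x_{i'}$ and $a\cdot x=\pm tx_i$, where $a\cdot x=t$ ranges over the hyperplanes of $\tilde f$. All of these have $(d+1)$-sparse normals. Take $h_f(x)=(h(x)+h(-x))/2$ and apply Lemma~\ref{lem:edges}.
\end{proof}

\section{The Naive Random Algorithm}\label{sec:naive}

We first analyze the algorithm that makes no queries and returns a random sign vector.

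\begin{theorem}\label{thm:naive}
Let $P$ be $d$-sparse with $d\ge2$, and let $x$ be uniform in $\{-1,1\}^n$. For every $o\in\{-1,1\}^n$,
\[
\E\,h_P(x)\ge\alpha_d\,\frac{h_P(o)+h_P(-o)}2 .
\]
In particular, the algorithm has ratio $\alpha_d$ if $P$ is symmetric, and ratio $\alpha_d/2$ if $0\in P$.
\end{theorem}

Geometrically, the average of the width $h_P(x)+h_P(-x)$ over sign vectors is at least $\alpha_d$ times the $\ell_1$-diameter of $P$.

The proof starts from a random multiple of $o$ and gradually replaces noise common to all coordinates by independent noise. For $0\le t<1$ and $y\in\R$, define
\begin{equation}\label{eq:phi}
\varphi_t(y)=\E\sign\Big(y+\sqrt{(d-1)(1-t)}\,\gamma\Big),\qquad X_t=\varphi_t(\sqrt{dt}\,z)\in Q .
\end{equation}
The function $\varphi_t$ is odd and increasing, and it satisfies $\partial_t\varphi_t=-\frac{d-1}2\varphi_t''$. By Sheppard's formula, the signs of two centered jointly normal variables with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. For $0<T\le1$, this gives
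\begin{equation}\label{eq:sheppard}
\E\big|\varphi_0(\sqrt T\gamma)\big|=\frac2\pi\arcsin\sqrt{\frac T{T+d-1}}=\frac2\pi\arctan\sqrt{\frac T{d-1}}\ \ge\ \sqrt T\,\alpha_d .
\end{equation}
The last step uses the concavity of $\arctan$, and it is an equality when $T=1$.

\begin{lemma}\label{lem:heat}
Let $f$ be a mollification of $h_P$, let $o\in\{-1,1\}^n$, and put
\[
u(t,c)=\E f\big(\varphi_t(co+\sqrt{dt}\,z)\big).
\]
Then $\partial_tu\ge\frac12\partial_c^2u$ for all $0<t<1$ and $c\in\R$.
\end{lemma}
\begin{proof}
Let $F_t(y)=f(\varphi_t(y))$. This function and its derivatives are bounded when $t$ is bounded away from $1$. With all functions evaluated at $y=co+\sqrt{dt}\,z$, we have
\[
\partial_tu=\E\big[\partial_tF_t+\tfrac d2\Delta F_t\big],\qquad\partial_c^2u=\E\big[o^{\mathsf T}\nabla^2F_t\,o\big].
\]
Write $H=\nabla^2f(\varphi_t(y))$, $b_i=o_i\varphi_t'(y_i)$, and $A=\sum_i\partial_if(\varphi_t(y))\,\varphi_t''(y_i)$. The chain rule gives
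\[
\partial_tF_t=-\tfrac{d-1}2A,\qquad\Delta F_t=A+\sum_iH_{ii}b_i^2,\qquad o^{\mathsf T}\nabla^2F_t\,o=A+b^{\mathsf T}Hb .
\]
The terms in $A$ cancel, leaving
\[
\partial_tu-\tfrac12\partial_c^2u=\tfrac12\,\E\Big[d\sum_iH_{ii}b_i^2-b^{\mathsf T}Hb\Big].
\]
This is non-negative by \eqref{eq:spectral}, since $H\in\W_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:naive}]
Fix $T<1$. The function $t\mapsto\E\,u(t,\sqrt{T-t}\,\gamma)$ has derivative $\E[\partial_tu-\frac12\partial_c^2u]\ge0$ on $(0,T)$. Comparing its values at the endpoints and shrinking the mollifier, we get
\[
\E\,h_P(X_T)\ge\E\,h_P\big(\varphi_0(\sqrt T\gamma)\,o\big)=\E\big|\varphi_0(\sqrt T\gamma)\big|\cdot\frac{h_P(o)+h_P(-o)}2 .
\]
The equality uses the positive homogeneity of $h_P$. As $T\to1$, the vector $X_T$ tends to $\sign(z)$ almost surely, and \eqref{eq:sheppard} gives the result.
\end{proof}

\begin{example}\label{ex:sums}
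For $d=2$, the function $|x_1-x_2|$ shows that Theorem~\ref{thm:naive} is tight. For large $d$, no sum of functions of $d$ variables comes close. Indeed, let a support function $h$ depend only on a set $S$ of $d$ coordinates, and put $Y=\sum_{i\in S}o_ix_i$. Conditioned on $Y$, the mean of $x$ on $S$ is $(Y/d)\,o$. Jensen's inequality gives
\[
\E\,h(x)\ge\frac{\E|Y|}d\cdot\frac{h(o)+h(-o)}2 ,\qquad\text{where }\frac{\E|Y|}d\sim\frac{\sqrt{2/\pi}}{\sqrt d}.
\]
This bound passes to sums, and $\sqrt{2/\pi}>2/\pi$. For this reason our tight instances will come from Theorem~\ref{thm:char}.
\end{example}

\section{A Random Vertex Algorithm}\label{sec:vertex}

Without symmetry, a random sign vector can fail completely: if $P$ is a single point, its expected value is $0$. We therefore let the algorithm look at one vertex of $P$. It maximizes a random linear function over $P$ and returns the signs of the maximizer.

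Define $T$ by $\sqrt T=1-1/(4\sqrt d)$, and let
\[
w(t)=\frac1{\pi\sqrt{(d-1)(1-t)(T-t)}},\qquad K=\int_0^Tw(t)\,dt=\frac1{\pi\sqrt{d-1}}\ln\frac{1+\sqrt T}{1-\sqrt T}=\frac{\ln(8\sqrt d-1)}{\pi\sqrt{d-1}} .
\]
The algorithm has an accuracy parameter $\epsilon>0$, and it finds the vertex by finite differences.

\begin{algorithm}[h]
\caption{Random Vertex}
\begin{algorithmic}
\State With probability $1/(1+K)$ set $t\gets T$; otherwise draw $t\in(0,T)$ with density $w/K$.
\State Choose $\delta>0$ so that a coordinate of $X_t$ falls in any given interval of length $\delta$ with probability at most $\epsilon/(4n)$.
\State Draw $X_t$ as in \eqref{eq:phi}.
\State $\hat v_i\gets\big(h_P(X_t+\delta e_i)-h_P(X_t)\big)/\delta$ for $i=1,\dots,n$
\State \Return $\sign(\hat v)$
\end{algorithmic}
\end{algorithm}

The coordinates of $X_t$ are independent and have an explicit density. So $\delta$ exists and depends only on $t$, $d$, $n$, and $\epsilon$.

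\begin{theorem}\label{thm:vertex}
For $d\ge2$, Random Vertex makes $n+1$ non-adaptive queries and has ratio $\sqrt T\alpha_d/(1+K)-\epsilon$ on every $d$-sparse polytope. Moreover,
\[
\frac{\sqrt T\,\alpha_d}{1+K}=\Big(\frac2\pi-O\Big(\frac{\log d}{\sqrt d}\Big)\Big)\frac1{\sqrt d}\qquad\text{and}\qquad\frac{\sqrt T\,\alpha_d}{1+K}>\frac1{4\sqrt d}.
\]
\end{theorem}
\begin{proof}
Almost surely $v=\nabla h_P(X_t)$ exists and is a vertex of $P$. Lemma~\ref{lem:reflect} below, divided by $1+K$, states that $\E\|v\|_1\ge\sqrt T\alpha_d\,\OPT(P)/(1+K)$.

To bound the error in $\hat v_i$, condition on $t$ and on all coordinates of $X_t$ except the $i$th. Along the remaining coordinate, $h_P$ is convex with slopes in $[-\OPT(P),\OPT(P)]$. Its second derivative is therefore a measure $\nu$ of total mass at most $2\,\OPT(P)$, and
\[
0\le\hat v_i-v_i\le\nu\big([(X_t)_i,(X_t)_i+\delta]\big).
\]
By Fubini's theorem and the choice of $\delta$, we get $\E\|\hat v-v\|_1\le\epsilon\,\OPT(P)/2$. The stated ratio follows from
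\[
h_P(\sign\hat v)\ge v\cdot\sign\hat v\ge\|v\|_1-2\|\hat v-v\|_1 .
\]
The asymptotic estimate is immediate from the formulas for $T$ and $K$. The last inequality of the theorem follows from $\sqrt T\ge4/5$, $K\le1$, and $\alpha_d\ge2/(\pi\sqrt d)$.
\end{proof}

It remains to bound the norm of the random vertex. We repeat the interpolation of Section~\ref{sec:naive} with the common noise reflected at $0$, so that $-o$ is never reached. The random vertex pays for the reflection.

\begin{lemma}\label{lem:reflect}
Let $V(t)=\E\|\nabla h_P(X_t)\|_1$. Then
\[
V(T)+\int_0^Tw(t)V(t)\,dt\ge\sqrt T\,\alpha_d\,\OPT(P).
\]
\end{lemma}
\begin{proof}
Let $o$ be an optimal sign vector, and let $f$ and $u$ be as in Lemma~\ref{lem:heat}. Write $p_s$ for the centered normal density of variance $s$, and put
\[
M(t)=\E\,u\big(t,\sqrt{T-t}\,|\gamma|\big)=2\int_0^\infty u(t,c)\,p_{T-t}(c)\,dc .
\]
We have $\partial_sp_s=\frac12p_s''$ and $p_s'(0)=0$. Integrating by parts twice gives, for $0<t<T$,
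\[
M'(t)=2\int_0^\infty\big(\partial_tu-\tfrac12\partial_c^2u\big)p_{T-t}\,dc-\partial_cu(t,0)\,p_{T-t}(0)\ \ge\ -\frac{\partial_cu(t,0)}{\sqrt{2\pi(T-t)}} .
\]
Since $0<\varphi_t'\le2/\sqrt{2\pi(d-1)(1-t)}$, we also have
\[
\partial_cu(t,0)=\E\sum_io_i\,\partial_if(X_t)\,\varphi_t'(\sqrt{dt}\,z_i)\le\frac{2\,\E\|\nabla f(X_t)\|_1}{\sqrt{2\pi(d-1)(1-t)}} .
\]
Thus $M'(t)\ge-w(t)\,\E\|\nabla f(X_t)\|_1$. Integrate over $(0,T)$ and shrink the mollifier. The gradients of $f$ are bounded and converge to $\nabla h_P$ almost everywhere, so
\[
\E\,h_P(X_T)+\int_0^Tw(t)V(t)\,dt\ \ge\ \E\big|\varphi_0(\sqrt T\gamma)\big|\cdot h_P(o).
\]
Finally, $h_P(X_T)=X_T\cdot\nabla h_P(X_T)\le\|\nabla h_P(X_T)\|_1$, and \eqref{eq:sheppard} completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:hard}

\begin{theorem}\label{thm:hard}
For every $\epsilon>0$ and every sufficiently large $d$, there is $c>0$ such that the following holds for all sufficiently large $n$. Every randomized algorithm making at most $e^{cn}$ queries has expected value at most
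\[
\frac{2/\pi+\epsilon}{\sqrt d}\,\OPT(P)
\]
on some symmetric $d$-sparse polytope $P\subseteq\R^n$ with $\OPT(P)>0$.
\end{theorem}

We use the following standard observation~\cite{FMV11}.

\begin{lemma}\label{lem:hide}
Let $h_0$ be a support function and $h$ a random support function. Suppose that $\Pr[h(x)\ne h_0(x)]\le p$ for each fixed $x$ with $\|x\|_\infty=1$. Then the output $y$ of any algorithm making at most $N$ queries to $h$ satisfies $h(y)=h_0(y)$, except with probability at most $(N+1)p$.
\end{lemma}
\begin{proof}
By homogeneity the hypothesis holds for all $x$. Fix the random choices of the algorithm and run it on $h_0$. This determines at most $N$ queries and an output. Unless $h$ and $h_0$ differ at one of these points, the run on $h$ is the same.
\end{proof}

Our hard functions, here and in the next section, have the form $f=s\,\psi(r)$ with $r=m/s$. Here $m$ and $s>0$ are $C^2$ functions of $x$. For any such $f$,
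\begin{align}
\nabla^2f&=\psi'\,\nabla^2m+(\psi-r\psi')\,\nabla^2s+\frac{\psi''}s\,(\nabla m-r\nabla s)\sq,\label{eq:hess}\\
f-x\cdot\nabla f&=\psi'\,(m-x\cdot\nabla m)+(\psi-r\psi')(s-x\cdot\nabla s).\label{eq:intercept}
\end{align}
We shall take $m$ to be the correlation of $x$ with a hidden sign vector. The function $s$ must be small on $Q$, yet curved enough to absorb the dense last term of \eqref{eq:hess}.

\subsection{The construction}

Fix a small $\eta\in(0,1/2)$. Let $\xi$ have the logistic distribution function $1/(1+e^{-y/\eta})$, with density $\kappa$. It is symmetric, $\E\xi^2\le4\eta^2$, and $|\kappa'|\le\kappa/\eta$. For $x\in\R^n$, choose $\iota\in\{1,\dots,n\}$ uniformly and independently of $\xi$, and put $Y=x_\iota+\xi$. Let $A$ and $p$ be the distribution function and density of $Y$. Then $G=\Phi^{-1}(A(Y))$ is standard normal.

The function $\Psi=\Phi'\circ\Phi^{-1}$ satisfies $\Psi'=-\Phi^{-1}$ and $\Psi''=-1/\Psi$. Define
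\[
\sigma(x)=\int_\R\Psi(A(y))\,dy=\E[YG],\qquad S(x)=\sigma(x)+\eta\big(1+\|x\|_2^2/n\big).
\]
The two expressions for $\sigma$ agree by integration by parts. Let $\nu_y(i)=\kappa(y-x_i)/(np(y))$ be the law of $\iota$ given $Y=y$. For a probability vector $\nu$, let
\[
C(\nu)=\diag(\nu)-\nu\sq=\frac12\sum_{i,j}\nu(i)\nu(j)(e_i-e_j)\sq
\]
be the covariance matrix of $e_i$ when $i$ has law $\nu$.

\begin{lemma}\label{lem:S}
The function $S$ is even and $C^2$, it satisfies $S\ge\max\{\sigma,\eta\}$, and
\begin{equation}\label{eq:hessS}
\nabla^2S=\frac{2\eta}n\,\mathrm{Id}+\int_\R\frac{p(y)^2}{\Psi(A(y))}\,C(\nu_y)\,dy\ \in\ \W_2 .
\end{equation}
On $Q$ we have $S\le\sqrt{2/\pi}+4\eta$ and $S-x\cdot\nabla S\ge0$. On $2Q$ we have $|\partial_iS|\le\Gamma/n$, where $\Gamma$ depends only on $\eta$.
\end{lemma}
\begin{proof}
Evenness follows from the symmetry of $\xi$ and from $\Psi(a)=\Psi(1-a)$. The lower bound holds because $\Psi\ge0$. We have $p\le\min\{A,1-A\}/\eta$, so $p/\Psi(A)$ is bounded, by the concavity of $\Psi$. Together with the exponential tails of $\kappa$, this justifies differentiating twice under the integral. We obtain
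\begin{align*}
\partial_i\sigma&=\frac1n\int\Phi^{-1}(A(y))\,\kappa(y-x_i)\,dy=\E\big[G\,\mathbf 1_{\{\iota=i\}}\big],\\
\partial_j\partial_i\sigma&=\mathbf 1_{\{i=j\}}\int\frac{p(y)\,\kappa(y-x_i)}{n\,\Psi(A(y))}\,dy-\int\frac{\kappa(y-x_i)\,\kappa(y-x_j)}{n^2\,\Psi(A(y))}\,dy ,
\end{align*}
where the diagonal term has been integrated by parts. This proves \eqref{eq:hessS}.

On $Q$ we have $\sigma=\E[x_\iota G]+\E[\xi G]\le\E|G|+2\eta$, which gives the upper bound on $S$. Next, $\sigma-x\cdot\nabla\sigma=\E[\xi G]\ge0$, because $G$ is increasing in $\xi$ for each value of $\iota$. The quadratic part of $S$ contributes $\eta(1-\|x\|_2^2/n)\ge0$ to $S-x\cdot\nabla S$. Finally, on $2Q$ we have $\kappa(y-x_i)\le e^{4/\eta}p(y)$, so we may take $\Gamma=e^{4/\eta}+2$.
\end{proof}

Choose a continuous $\chi:[0,\infty)\to[0,1]$, supported in an interval $[r_0,r_1]$ with $0<r_0<r_1<\infty$, such that $\E\chi(|\gamma|)\ge1-\eta$. Define
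\[
\psi(r)=\E|\gamma|+\E\big[\chi(|\gamma|)\max\{0,|r|-|\gamma|\}\big].
\]
This function is even, equals $\sqrt{2/\pi}$ for $|r|\le r_0$, and satisfies $\psi(r)\ge(1-\eta)|r|$. It is $C^2$, with $\psi''(r)=2\Phi'(r)\chi(|r|)$. Moreover,
\begin{equation}\label{eq:psi}
\psi-r\psi'=\E|\gamma|-\E\big[\chi(|\gamma|)\,|\gamma|\,\mathbf 1_{\{|\gamma|<|r|\}}\big]\ge\E\big[|\gamma|\,\mathbf 1_{\{|\gamma|\ge|r|\}}\big]=2\Phi'(r)\ge\psi''\ge0 .
\end{equation}
With $D=(1-\eta)^4d$ and $o\in\{-1,1\}^n$, we now set
\[
s=S/\sqrt D,\qquad m=o\cdot x/n,\qquad f_o=s\,\psi(m/s),\qquad f_0=\sqrt{2/\pi}\;s .
\]

\subsection{Analysis}

\begin{lemma}\label{lem:admissible}
If $d$ is sufficiently large in terms of $\eta$, then $f_0$ and all the $f_o$ are $(d-1)$-admissible, for every $n$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:S} settles $f_0$. Together with \eqref{eq:intercept} and \eqref{eq:psi}, it also gives every condition on $f_o$ except the one on the Hessian. Fix $x\in2Q$. By \eqref{eq:hess},
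\[
\sqrt D\,\nabla^2f_o=(\psi-r\psi'-\psi'')\,\nabla^2S+\psi''H,\qquad H=\nabla^2S+\frac1S\Big(\sqrt D\,\frac on-r\nabla S\Big)\sq .
\]
By \eqref{eq:psi}, it suffices to show that $H\in\W_{d-1}$ when $|r|\le r_1$. Write $H_1\succcurlyeq H_2$ for $H_1-H_2\in\W_{d-1}$. We shall bring $H$ into the form of Lemma~\ref{lem:sample}.

First we make the integral in \eqref{eq:hessS} a finite sum. The ratio $\kappa(y-t)/\kappa(y)$ extends to a positive continuous function of $(y,t)\in[-\infty,\infty]\times[-2,2]$. So $\R$ can be partitioned into intervals $I_1,\dots,I_L$ of positive length, depending only on $\eta$, such that $\nu_y\ge(1-\eta)\nu_{y'}$ coordinatewise whenever $y$ and $y'$ lie in the same interval. Let $\bar\nu_\ell$ be the law of $\iota$ given $Y\in I_\ell$, and put
\[
p_\ell=\int_{I_\ell}p,\qquad\sigma_\ell=\int_{I_\ell}\Psi(A).
\]
For $y\in I_\ell$ we have $\nu_y\ge(1-\eta)\bar\nu_\ell$, and hence $C(\nu_y)\succcurlyeq(1-\eta)^2C(\bar\nu_\ell)$. The Cauchy--Schwarz inequality gives $\int_{I_\ell}p^2/\Psi(A)\ge p_\ell^2/\sigma_\ell$. Therefore
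\begin{equation}\label{eq:strata}
\nabla^2\sigma\succcurlyeq(1-\eta)^2\sum_\ell\frac{p_\ell^2}{\sigma_\ell}\,C(\bar\nu_\ell).
\end{equation}

Next we split $\bar\nu_\ell$ according to the hidden sign $\tau=o_\iota$. Let $q_{\ell,\tau}$ be the probability of sign $\tau$ under $\bar\nu_\ell$. Let $Z_{\ell,\tau}$ be distributed as $e_\iota$ given $Y\in I_\ell$ and $o_\iota=\tau$. We omit all terms with $q_{\ell,\tau}=0$. Then
\[
C(\bar\nu_\ell)=\sum_\tau q_{\ell,\tau}\Cov(Z_{\ell,\tau})+q_{\ell,+}q_{\ell,-}(\E Z_{\ell,+}-\E Z_{\ell,-})\sq .
\]
Apply Lemma~\ref{lem:sample} with $\omega_\tau=\eta q_{\ell,\tau}$ and $\lambda_\tau=\tau\sqrt{q_{\ell,+}q_{\ell,-}}$. Provided $d-1\ge2\lceil1/\eta\rceil$, it shows that
\begin{equation}\label{eq:split}
C(\bar\nu_\ell)\succcurlyeq(1-\eta)\sum_\tau q_{\ell,\tau}\Cov(Z_{\ell,\tau}).
\end{equation}

Finally, let $Z_0=n(\partial_\iota S)e_\iota$, so that $\E Z_0=\nabla S$. The absolute values in each row of $\Cov(Z_0)$ sum to at most $2\Gamma^2/n$. By diagonal dominance,
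\begin{equation}\label{eq:diag}
\frac{2\eta}n\,\mathrm{Id}\succcurlyeq\frac\eta{\Gamma^2}\Cov(Z_0).
\end{equation}

Observe that $o/n=\E[o_\iota e_\iota]=\sum_{\ell,\tau}\tau p_\ell q_{\ell,\tau}\E Z_{\ell,\tau}$. Combining \eqref{eq:strata}--\eqref{eq:diag}, we find that $H$ dominates the matrix of Lemma~\ref{lem:sample}, in the order $\succcurlyeq$, for the parameters
\[
\omega_0=\frac\eta{\Gamma^2},\qquad\lambda_0=-\frac r{\sqrt S},\qquad\omega_{\ell,\tau}=(1-\eta)^3\,\frac{p_\ell^2q_{\ell,\tau}}{\sigma_\ell},\qquad\lambda_{\ell,\tau}=\tau\sqrt{\frac DS}\,p_\ell q_{\ell,\tau}.
\]
These satisfy $\lambda_0^2/\omega_0\le r_1^2\Gamma^2/\eta^2$ and
\[
\sum_{\ell,\tau}\frac{\lambda_{\ell,\tau}^2}{\omega_{\ell,\tau}}=\frac D{(1-\eta)^3S}\sum_{\ell,\tau}\sigma_\ell q_{\ell,\tau}=(1-\eta)\,d\,\frac\sigma S\le(1-\eta)\,d .
\]
After rounding up each term, the total is at most $(1-\eta)d+r_1^2\Gamma^2/\eta^2+2L+1$. This is at most $d-1$ for large $d$, so $H\in\W_{d-1}$.
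\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta=r_0\eta/(2\sqrt D)$ and $\delta=\min\{\theta,\eta/\sqrt d\}$. Apply Corollary~\ref{cor:polytope} to $f_0$ and the $2^n$ functions $f_o$. We obtain support functions $h_0$ and $h_o$ of symmetric $d$-sparse polytopes. Since $f_o(o)\ge1-\eta$, Lemma~\ref{lem:S} gives
\[
h_o(o)\ge1-2\eta,\qquad\max_Qh_0\le\frac{\sqrt{2/\pi}\,(\sqrt{2/\pi}+4\eta)}{\sqrt D}+\delta=\frac{2/\pi+O(\eta)}{\sqrt d}.
\]

Choose $o$ uniformly at random, and fix $x$ with $\|x\|_\infty=1$. If $|o\cdot x|\le\theta n$, then $|m|\le2\theta\le r_0s$ throughout $x+\delta Q$. In that case $f_o=f_0$ on this set, and so $h_o(x)=h_0(x)$. By Hoeffding's inequality, this fails with probability at most $2e^{-\theta^2n/2}$.

Take $c=\theta^2/4$. By Lemma~\ref{lem:hide}, the output $y$ of the algorithm satisfies
\[
\E\Big[\frac{h_o(y)}{\max_Qh_o}\Big]\le\frac{2/\pi+O(\eta)}{(1-2\eta)\sqrt d}+2(e^{cn}+1)e^{-2cn}.
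\]
For small $\eta$ and large $n$, the right-hand side is at most $(2/\pi+\epsilon)/\sqrt d$. The same bound then holds for some fixed $o$.
\end{proof}

\section{Cardinality Constraints and Many Labels}\label{sec:constraints}

Suppose that $n=kq$ and that the coordinates are divided into $q$ blocks of size $k$. A vector in $\{0,1\}^n$ with at most one $1$ in each block is a partial assignment of $k$ labels to $q$ elements. Restricting $h_P$ to these vectors gives a $k$-set function in the sense of~\cite{WZ16}.

If $P$ is symmetric and $2$-sparse, then $h_P$ is non-negative and submodular on $\{0,1\}^n$~\cite{FMTK04}. It can therefore be maximized to within an absolute constant under any matroid constraint~\cite{FNS11}, which covers both partial assignments and cardinality constraints. Neither conclusion survives at $d=4$.

\begin{theorem}\label{thm:constraints}
For every $k\ge2$ there is $c>0$ such that the following holds for all sufficiently large $q$. Consider a randomized algorithm that makes at most $e^{cq}$ queries and outputs a vector in $\{0,1\}^{kq}$ with at most $q$ ones. There are a symmetric $4$-sparse polytope $P$ and a set $O$ with one coordinate from each block such that $h_P(\mathbf 1_O)>0$ and the expected value of the output is at most $3k^{-1/6}h_P(\mathbf 1_O)$.
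\end{theorem}
\begin{proof}
Let $\zeta$ be a smooth convex function equal to $1$ on $[0,2]$ and to $r/3$ on $[4,\infty)$, obtained by mollifying $\max\{1,r/3\}$. Then $\zeta\ge r/3$ and $0\le r\zeta'\le\zeta$. Put $\rho(r)=r\zeta(r)/(k-1)$, and define $\psi$ on $[0,\infty)$ by
\[
\psi(0)=1,\qquad\psi'/\psi=\rho/(1+r\rho).
\]
For $r\le2$ this gives $\psi(r)=\sqrt{1+r^2/(k-1)}$. For all $r$ we have $\rho\ge r^2/(3k)$, so $\psi'/\psi\ge r^2/(3k+r^3)$, and hence $\psi(r)\ge r(3k)^{-1/3}$.

Let $\theta=1/k$. For a set $O$ with one coordinate from each block, define
\[
m=\Big(\theta+\frac1q\sum_{i\in O}x_i^2\Big)^{1/2},\qquad s=\Big(\theta+\frac1{(k-1)q}\sum_{i\notin O}x_i^2\Big)^{1/2},\qquad f_O=s\,\psi(m/s).
\]
Wherever $r=m/s\le2$, the function $f_O$ coincides with
\[
f_0(x)=\sqrt{(1+\|x\|_2^2/q)/(k-1)} .
\]

We check that these functions are $3$-admissible. Let $Z_m$ equal $(m/x_i)e_i$ with probability $x_i^2/(qm^2)$ for each $i\in O$ with $x_i\ne0$, and let it equal $0$ otherwise. Then $\E Z_m=\nabla m$, and $m\nabla^2m-\Cov(Z_m)$ is a non-negative diagonal matrix. Also $m-x\cdot\nabla m=\theta/m>0$. The same construction gives a vector $Z_s$ for $s$, and it shows that $f_0$ is $2$-admissible.

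For $r>0$, both $\psi'$ and $\psi-r\psi'=\psi/(1+r\rho)$ are positive. So $f_O-x\cdot\nabla f_O\ge0$ by \eqref{eq:intercept}. The quotient of these two functions is $\rho$, and logarithmic differentiation gives
\[
\frac{r\psi''}{\psi'}+\frac{r^2\psi''}{\psi-r\psi'}=\frac{r\rho'}\rho\in[1,2].
\]
Thus $\psi''>0$, and the ceilings of the two fractions on the left sum to at most $3$. These fractions are the quantities $\lambda^2/\omega$ in Lemma~\ref{lem:sample} for
\[
\omega_m=\frac{\psi'}m,\qquad\lambda_m=\sqrt{\psi''/s},\qquad\omega_s=\frac{\psi-r\psi'}s,\qquad\lambda_s=-r\sqrt{\psi''/s}.
\]
By \eqref{eq:hess}, we conclude that $\nabla^2f_O\in\W_3$. For any $\delta>0$, Corollary~\ref{cor:polytope} now gives support functions $h_0$ and $h_O$ of symmetric $4$-sparse polytopes.

Choose the coordinate of $O$ in each block uniformly and independently. Fix $x$ with $\|x\|_\infty=1$, and let $b=\|x\|_2^2/(kq)$. By Hoeffding's inequality, $\frac1q\sum_{i\in O}x_i^2\le b+\theta/2$ except with probability at most $e^{-q\theta^2/2}$. On this event $m^2\le b+3\theta/2$ and $s^2\ge b+\theta/2$, so $m\le\sqrt3\,s$. Both $m$ and $s$ are $1$-Lipschitz for $\|\cdot\|_\infty$, and $s\ge\sqrt\theta$. If $\delta$ is small in terms of $k$, we therefore have $r\le2$ on $x+\delta Q$, and so $h_O(x)=h_0(x)$.

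Take $c=\theta^2/4$ and apply Lemma~\ref{lem:hide}. Every permitted output $y$ has $h_0(y)\le\sqrt{2/(k-1)}+\delta\le2/\sqrt k+\delta$, and $h_O$ is bounded on $Q$ in terms of $k$ alone. So the expected value of the output is at most $2/\sqrt k+\delta+o(1)$ as $q\to\infty$. On the other hand, $h_O(\mathbf 1_O)\ge(3k)^{-1/3}-\delta$ for every $O$. Since $2\cdot3^{1/3}<3$, the theorem follows for small $\delta$ and large $q$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Constant-factor unconstrained maximization extends from bisubmodular functions to all polytopes whose edges have bounded support. The only consequence of sparsity that our algorithms use is the matrix inequality \eqref{eq:spectral}. Theorem~\ref{thm:hard} shows that, to leading order in $d$, nothing more can be extracted from it.

The exact threshold for a fixed $d\ge3$ remains open, as does the existence of a deterministic algorithm with a ratio independent of $n$. We do not know whether a cardinality constraint admits a constant ratio when $d=3$. Finally, our hard polytopes come with no short description. It would be interesting to obtain the constant $2/\pi$ for succinctly represented instances under a complexity assumption.

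\begin{thebibliography}{99}\small

\bibitem{Agg26} V.~Aggarwal. Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049, 2026.

\bibitem{AASV21} Y.~Alimohammadi, N.~Anari, K.~Shiragur, and T.-D. Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. arXiv:2102.02708, 2021.

\bibitem{AFN96} K.~Ando, S.~Fujishige, and T.~Naitoh. A characterization of bisubmodular functions. \emph{Discrete Mathematics}, 148, 1996.

\bibitem{BCPT05} E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor width and symmetric $H$-matrices. \emph{Linear Algebra and its Applications}, 405, 2005.

\bibitem{BGKKLS01} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 48, 2001.

\bibitem{BFNS15} N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz. A tight linear time $(1/2)$-approximation for unconstrained submodular maximization. \emph{SIAM Journal on Computing}, 44, 2015.

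\bibitem{Chen26} S.~Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.

\bibitem{FMV11} U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{FNS11} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{Proc. FOCS}, 2011.

\bibitem{Fuj05} S.~Fujishige. \emph{Submodular Functions and Optimization}. Elsevier, second edition, 2005.

\bibitem{FMTK04} S.~Fujishige, K.~Makino, T.~Takabatake, and K.~Kashiwabara. Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2. \emph{Discrete Mathematics}, 280, 2004.

\bibitem{ITY16} S.~Iwata, S.~Tanigawa, and Y.~Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In \emph{Proc. SODA}, 2016. arXiv:1502.07406.

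\bibitem{KN08} S.~Khot and A.~Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. \emph{SIAM Journal on Computing}, 38, 2008.

\bibitem{Lov83} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}. Springer, 1983.

\bibitem{OR04} S.~Onn and U.~G. Rothblum. Convex combinatorial optimization. \emph{Discrete \& Computational Geometry}, 32, 2004.

\bibitem{Pis81} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Sle62} D.~Slepian. The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal}, 41, 1962.

\bibitem{Von13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42, 2013.

\bibitem{WZ16} J.~Ward and S.~\v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. \emph{ACM Transactions on Algorithms}, 12, 2016. arXiv:1409.1399.

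\end{thebibliography}

\end{document}
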